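# Exact Thresholds for the Perturbed and Relaxed Projected Landweber Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The projected Landweber (PLW) algorithm, and more generally gradient projection for a convex function with $L$-Lipschitz gradient, is often run with sets $S_k$ that only approximate the constraint set $S$. We determine how good the approximations must be, for solvable problems in Hilbert space and step-lengths in a compact subinterval of $(0,2/L)$.

Let $\delta_k\to0$ bound the relative Hausdorff error of $S_k$. Every problem is of one of three types. If it is weakly well-posed, or has a solution interior to $S$, the iterates always converge weakly to a solution. Otherwise, if it is inconsistent, they do so for all admissible $S_k$ if and only if $\sum\delta_k<\infty$. In the remaining, consistent, case $\sum\delta_k^2<\infty$ suffices and no larger exponent does. The classification also holds for norm convergence, provided that the unperturbed algorithm converges in norm.

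Relaxed algorithms build outer approximations from sub-gradients of a constraint function. For Lipschitz constraints satisfying Slater's condition in infinite dimensions, a budget of $N_k$ sub-gradients for the first $k$ iterations permits weak convergence on all solvable problems if and only if $\sum k/N_k<\infty$.

**Key Words:** split equality; inconsistent problems; projected Landweber algorithm; perturbed projections; sub-gradient projections; well-posedness.

## 1 Introduction

The split equality problem (SEP) asks for $x\in C$ and $y\in Q$ with $Ax=By$, where $C$ and $Q$ are closed convex sets. Byrne and Moudafi [8] treat it by minimizing $f(w)=\frac12\|Gw\|^2$ over $S=C\times Q$, with $G=[A\ \ -B]$. Their algorithms have the form

$$w^{k+1}=P_{S_k}\big(w^k-\gamma_k\nabla f(w^k)\big),\qquad k=1,2,\dots\tag{1.1}$$

The choice $S_k=S$ gives their simultaneous split equality algorithm (SSEA), which finds a minimizer even when the SEP is inconsistent. The perturbed version (PSSEA) uses sets that epi-converge to $S$, and the relaxed version uses half-spaces. Both were intended for inconsistent problems, but their convergence is proved only for consistent ones. It is observed in [8] that the same obstacle invalidates a proof in [9].

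In this paper we find the exact cost of inconsistency for both versions, for step-lengths bounded away from $0$ and $2/L$.

Theorem 3.1 concerns the perturbed algorithm and is a statement about each individual solvable problem. It implies that the exponents $p$ for which errors in $\ell^p$ are harmless form one of the intervals $(0,1]$, $(0,2]$ and $(0,\infty)$, and it says which. For the PLW algorithm in Euclidean space, the set of all harmless null sequences is exactly $\ell^1$, $\ell^2$ or $c_0$. For bounded inconsistent problems, the inclusion $S\subseteq S_k$ does not change the threshold (Theorem 6.1).

Theorem 8.1 concerns relaxed algorithms in infinite dimensions, with a Lipschitz constraint satisfying Slater's condition. One sub-gradient per iteration is enough for consistent problems. To cover inconsistent ones, a total of order $k^2\log^2k$ sub-gradients in $k$ iterations is enough, while a total of order $k^2\log k$ is not, however they are chosen and combined.

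## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, $S\subseteq H$ is nonempty, closed and convex, and $f:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$. We assume that the set $Z$ of minimizers of $f$ over $S$ is nonempty, and denote the minimum by $f^*$. We fix $\epsilon\in(0,1/L]$ and step-lengths $\gamma_k\in[\epsilon,\frac2L-\epsilon]$. We write $d_S$ for the distance to $S$ and $\mathbb B(x,r)$ for a closed ball.

The PLW algorithm is the case $f(w)=\frac12\|Gw-b\|^2$ of (1.1). The CQ algorithm [7] is the case $f(x)=\frac12d_Q(Ax)^2$. A step is *exact* if $S_k=S$. If all steps are exact, the iterates converge weakly to a member of $Z$ [10, Theorem 3.4].

Fix $z\in Z$ and let $g=\nabla f(z)$, so that $\langle g,x-z\rangle\ge0$ for $x\in S$. We call the problem *consistent* if $g=0$, that is, if $S$ contains an unconstrained minimizer of $f$. For the SEP this means that $Gz=0$. Define

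$$\Delta(x)=f(x)-f^*-\langle g,x-z\rangle,\qquad \Psi(x)=\Delta(x)+\langle g,x-z\rangle_++d_S(x).$$

Both functions are convex, nonnegative, and Lipschitz on bounded sets. On $S$ we have $\Psi=f-f^*$.

We use the following standard facts [4, Theorem 18.15]. Gradient steps of length at most $2/L$ are nonexpansive and do not increase the function. Exact steps from points of $S$ do not increase $f$. Finally,

$$\langle\nabla\Delta(w),w-p\rangle\ge\Delta(w)-\Delta(p)+\tfrac1{2L}\|\nabla\Delta(w)-\nabla\Delta(p)\|^2.\tag{2.1}$$

In particular $\|\nabla\Delta\|^2\le2L\Delta$, and the descent lemma gives

$$\Delta(x+v)\le2\Delta(x)+L\|v\|^2.\tag{2.2}$$

To describe one step from $w$, with step-length $\gamma$ and nonempty closed convex set $S'$, we write

$$y=w-\gamma\nabla\Delta(w),\qquad w^+=P_{S'}(y-\gamma g),\qquad m=y-w^+,\qquad n=m-\gamma g.$$

Here $y-\gamma g=w-\gamma\nabla f(w)$ and $\Delta(y)\le\Delta(w)$. The vector $n$ is normal to $S'$ at $w^+$, so

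$$\langle n,x-w^+\rangle\le\|n\|\,d_{S'}(x)\qquad\text{for all }x\in H.\tag{2.3}$$

At the $k$th step we write $m_k$ and $n_k$.

**Lemma 2.1** *Let $\alpha=L\epsilon^2$ and $\beta=12/(L^2\epsilon)$. For every $p\in H$,*

$$\|y-p\|^2\le\|w-p\|^2-\alpha\Delta(w)+\beta\Delta(p),\tag{2.4}$$

*and*

$$\|w^+-p\|^2\le\|w-p\|^2-\alpha\Delta(w)+\beta\Delta(p)-\|m\|^2-2\langle n,w^+-p\rangle-2\gamma\langle g,w^+-p\rangle.\tag{2.5}$$

**Proof:** Put $a=\|\nabla\Delta(w)\|$, $b=\|\nabla\Delta(p)\|$ and $\lambda=L\epsilon\le1$. By (2.1),

$$\|y-p\|^2\le\|w-p\|^2-2\gamma\Delta(w)+2\gamma\Delta(p)+\tfrac\gamma L\big(\gamma La^2-(a-b)^2\big).$$

Since $\gamma L\le2-\lambda$, the last bracket is at most $(1-\lambda/2)a^2+2b^2/\lambda$. The bounds $a^2\le2L\Delta(w)$ and $b^2\le2L\Delta(p)$ now give (2.4). Inequality (2.5) follows from

$$\|w^+-p\|^2=\|y-p\|^2-\|m\|^2-2\langle m,w^+-p\rangle.\qquad\blacksquare$$

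## 3 The Perturbed PLW Algorithm

**Definition 3.1** *A nonempty closed convex set $S'$ is $\eta$-close to $S$ if $d_S(x)\le\eta(1+\|x\|)$ for all $x\in S'$, and $d_{S'}(x)\le\eta(1+\|x\|)$ for all $x\in S$.*

Sets within Hausdorff distance $\eta$ are $\eta$-close. For bounded $S$ and small $\eta$ the converse holds up to a constant factor. The weight $1+\|x\|$ allows an unbounded set to be slightly rotated.

In Sections 3–6, "converge" means either "converge weakly" throughout or "converge in norm" throughout. In the second reading we assume that the exact iteration converges in norm from every starting point and starting index. This is automatic in Euclidean space, but not in general [16].

Let $c_0$ and $\ell^p$ denote the *nonnegative* null and $p$-summable sequences. For $\delta\in c_0$, a *$\delta$-orbit* is a sequence generated by (1.1) in which each $S_k$ is $\delta_k$-close to $S$. We say that $\delta$ is *tolerated* if every $\delta$-orbit converges to a member of $Z$. The set of tolerated sequences is denoted by $\mathcal T$.

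A *minimizing sequence* is a sequence in $S$ along which $f\to f^*$. The problem is *well-posed* if every minimizing sequence converges to $z$. In Euclidean space this means simply that the solution is unique.

**Theorem 3.1** *Exactly one of the following cases occurs.*

*(a) The problem is well-posed, or $Z$ meets the interior of $S$. Then $\mathcal T=c_0$.*

*(b) Case (a) fails and the problem is inconsistent. Then $\mathcal T=\ell^1$.*

*(c) Case (a) fails and the problem is consistent. Then $\ell^2\subseteq\mathcal T$, and every $\delta\in c_0\setminus\ell^2$ can be turned into a sequence outside $\mathcal T$ by inserting zeros. Moreover, $\mathcal T=\ell^2$ if and only if, for every $R>0$, there is $c_R>0$ with*

$$f(x)-f^*\ge c_Rr^2\qquad\text{whenever }\|x\|\le R\text{ and }\mathbb B(x,r)\subseteq S.\tag{3.1}$$

The proof occupies the next two sections.

**Corollary 3.1** *The set of $p\in(0,\infty)$ with $\ell^p\subseteq\mathcal T$ is $(0,\infty)$ in case (a), $(0,1]$ in case (b), and $(0,2]$ in case (c).*

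**Proof:** Inserting zeros does not affect membership in $\ell^p$. $\blacksquare$

**Corollary 3.2** *Let $f(w)=\frac12\|Gw-b\|^2$, where $G$ has closed range. Then $\mathcal T$ is $c_0$, $\ell^1$ or $\ell^2$, in cases (a), (b) and (c), respectively.*

**Proof:** In case (c), the set $z+\ker G$ misses the interior of $S$. If $\mathbb B(x,r)\subseteq S$, the distance from $x$ to this set is therefore at least $r$. Since the range is closed, $f(x)-f^*=\frac12\|G(x-z)\|^2$ is at least a fixed positive multiple of $r^2$. $\blacksquare$

In infinite dimensions, uniqueness of the solution does not place a problem in case (a). For example, let $S$ be the nonnegative cone of $L^2(0,1)$ and let $G$ be compact. The normalized indicator functions $\chi_i$ of $(0,1/i)$ satisfy $G\chi_i\to0$. Hence $z+t_i\chi_i$ is an unbounded minimizing sequence if $t_i\to\infty$ slowly. Since $S$ has no interior, every solvable least-squares problem of this kind has $\mathcal T=\ell^1$ or $\mathcal T=\ell^2$.

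## 4 Errors That Are Tolerated

Below, $c$ and $\Lambda$ denote positive constants depending only on the problem and $\epsilon$. Consider a step in which $S'$ is $\eta$-close to $S$. If $\mathbb B(p,r)\subseteq S$, with $r\ge0$, then (2.3) at $x=p+rn/\|n\|$ gives

$$\langle n,w^+-p\rangle\ge\big(r-\eta(1+\|p\|+r)\big)\|n\|.\tag{4.1}$$

Take $p=z$ and $r=0$, and use $\|n\|\le\|m\|+\gamma\|g\|$ and

$$\langle g,w^+-z\rangle\ge\langle g,w^+-z\rangle_+-\|g\|d_S(w^+).$$

Then (2.5) yields

$$\begin{aligned}\|w^+-z\|^2+\alpha\Delta(w)+\tfrac12\|m\|^2&+2\epsilon\langle g,w^+-z\rangle_+\\&\le\|w-z\|^2+\Lambda\eta^2+\Lambda\|g\|\eta(1+\|w^+-z\|).\end{aligned}\tag{4.2}$$

In particular, $w^+$, $m$ and $n$ are bounded in terms of bounds on $w$ and $\eta$. By (2.2), $\Delta(w^+)\le2\Delta(w)+L\|m\|^2$, so that also

$$\|w^+-z\|^2+c\Psi(w^+)\le\|w-z\|^2+\Lambda\eta^2+\Lambda\eta(1+\|w^+-z\|).\tag{4.3}$$

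Along an exact orbit $\{v^k\}_{k\ge j}$, the distance to $z$ does not increase, and $f$ does not increase after the first step. Summing (4.3) gives

$$\Psi(v^{j+T})\le\frac{\|v^j-z\|^2}{cT}\qquad(T\ge1).\tag{4.4}$$

Next we compare the perturbed step with an exact step from $v$ to $v^+$, with normal $n'$. Since the gradient step is nonexpansive,

$$\|w^+-v^+\|^2\le\|w-v\|^2-2\langle n-n',w^+-v^+\rangle.$$

If $w^+$ and $v^+$ have norm at most $R$, two applications of (2.3) give

$$\|w^+-v^+\|^2\le\|w-v\|^2+2\eta(1+R)(\|n\|+\|n'\|).\tag{4.5}$$

**Lemma 4.1** *Suppose that for each $R$ there are $R'$ and numbers $\rho_j\to0$ with the following property: every $\delta$-orbit started at index $j$ in $\mathbb B(0,R)$ stays in $\mathbb B(0,R')$ and satisfies $\sum_{k\ge j}\delta_k\|n_k\|\le\rho_j$. Then $\delta\in\mathcal T$.*

**Proof:** A $\delta$-orbit $\{w^k\}$ is bounded, say by $R$. The exact orbit $\{v_j^k\}_{k\ge j}$ started at $w^j$ is also a $\delta$-orbit, and it converges to some $z_j\in Z$. By (4.5),

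$$\sup_{k\ge j}\|w^k-v_j^k\|\le\tau_j:=2\sqrt{(1+R')\rho_j}.$$

Hence $\|z_i-z_j\|\le\tau_i+\tau_j$, and $z_j$ tends in norm to some $z^*\in Z$. For each $j$, the sequence $w^k-z^*$ stays within $\tau_j+\|z_j-z^*\|$ of the sequence $v_j^k-z_j$, which converges to zero. Letting $j\to\infty$, we see that $w^k$ converges to $z^*$. $\blacksquare$

By (4.2), a fixed finite number of initial steps may be ignored when checking the hypothesis of this lemma.

**Proposition 4.1** *A sequence $\delta\in c_0$ is tolerated if (i) $\sum(\delta_k^2+\|g\|\delta_k)<\infty$, or (ii) $Z$ meets the interior of $S$, or (iii) the problem is well-posed.*

**Proof:** (i) Let $D$ be the largest distance to $z$ along a finite $\delta$-orbit started at $w^j$. Summing (4.2) gives $D^2\le\|w^j-z\|^2+\Lambda'(1+D)$, with $\Lambda'$ independent of the orbit. So $D$, and then $\sum\|m_k\|^2$, are bounded in terms of $\|w^j\|$. Lemma 4.1 applies, because

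$$\sum_{k\ge j}\delta_k\|n_k\|\le\Big(\sum_{k\ge j}\delta_k^2\Big)^{1/2}\Big(\sum_{k\ge j}\|m_k\|^2\Big)^{1/2}+\frac2L\sum_{k\ge j}\|g\|\delta_k.$$

(ii) Choose $z$ with $\mathbb B(z,r)\subseteq S$ and $r>0$. Then $g=0$. For large $k$, (2.5) and (4.1) give

$$\|w^{k+1}-z\|^2+r\|n_k\|\le\|w^k-z\|^2.$$

Lemma 4.1 applies, with $\rho_j$ a multiple of $\sup_{k\ge j}\delta_k$.

(iii) If $\Psi(x_i)\to0$, then $\{P_Sx_i\}$ is a minimizing sequence by (2.2), so $x_i$ converges to $z$. Since convergent sequences are bounded, some set $\{\Psi\le a\}$ with $a>0$ is bounded. By convexity, $1+\|x-z\|\le\Lambda(1+\Psi(x))$ for all $x$. For large $k$, (4.3) therefore gives

$$\|w^{k+1}-z\|^2+\tfrac c2\Psi(w^{k+1})\le\|w^k-z\|^2+1.$$

The distance to $z$ can increase only if $\Psi(w^{k+1})\le2/c$, so the orbit is bounded.

Fix $T$. By (4.5), the distance between $w^{j+T}$ and the result of $T$ exact steps from $w^j$ tends to zero as $j\to\infty$. By (4.4),

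$$\limsup_k\Psi(w^k)\le\frac{\sup_j\|w^j-z\|^2}{cT}.$$

As $T$ is arbitrary, $\Psi(w^k)\to0$, and $w^k$ converges to $z$. $\blacksquare$

**Proposition 4.2** *In case (c), if (3.1) fails, then some $\delta\notin\ell^2$ is tolerated.*

**Proof:** There are balls $\mathbb B(x_i,s_i)\subseteq S$ with bounded centers, $s_i>0$ and $\Delta(x_i)\le16^{-i}s_i^2$. Put $p_i=z+2^{-i}(x_i-z)$ and $r_i=2^{-i}s_i$. By convexity, and because $z$ is not interior to $S$,

$$\mathbb B(p_i,r_i)\subseteq S,\qquad\Delta(p_i)\le8^{-i}r_i^2,\qquad r_i\le\|p_i-z\|=O(2^{-i}).$$

Let $\delta$ consist of consecutive blocks, the $i$th having $K_i=\lceil4^i/r_i^2\rceil$ terms equal to $2^{-i}r_i$. Then $\delta\in c_0\setminus\ell^2$ and $K_i\Delta(p_i)=O(2^{-i})$. For large $i$ and $k$ in the $i$th block, (2.5) and (4.1) give

$$\|w^{k+1}-p_i\|^2+r_i\|n_k\|\le\|w^k-p_i\|^2+\beta\Delta(p_i).$$

Within this block the distance to $z$ can grow by only $O(2^{-i/2})$. Orbits started in $\mathbb B(0,R)$ are therefore uniformly bounded.

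Now sum the inequality over the block and replace $p_i$ with $z$ at both ends, at a cost of $O(2^{-i})$. The results telescope, so $\sum_ir_i\sum_{k\text{ in block }i}\|n_k\|$ is bounded in terms of $R$. The sum of $\delta_k\|n_k\|$ from the $i$th block onward is thus $O(2^{-i})$, and Lemma 4.1 applies. $\blacksquare$

## 5 Errors That Are Not Tolerated

Above the threshold, small shears of $S$ can steer the iterates toward any bounded minimizing sequence.

**Lemma 5.1** *Let $\delta\in c_0$, and assume one of the following:*

*(i) $g\ne0$ and $\delta\notin\ell^1$;*

*(ii) $g=0$, (3.1) holds, and $\delta\notin\ell^2$;*

*(iii) $g=0$, $Z$ misses the interior of $S$, $\delta\notin\ell^2$, and exact steps may be inserted without using a term of $\delta$.*

*Let $\{p_i\}$ be a bounded minimizing sequence and let $r>0$. Then every finite $\delta$-orbit can be prolonged, using at least one more term of $\delta$, so as to end within distance $r$ of some $p_i$.*

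**Proof:** Let $\bar w$ be the last point of the orbit, and let $\|p_i\|\le R$ for all $i$. Put

$$E=(\|\bar w\|+R)^2+1,\qquad R'=R+\sqrt E,\qquad\sigma_k=\min\Big\{\sigma_0,\frac{\delta_k}{2+2R}\Big\},$$

where $0<\sigma_0\le\frac12$ and $8\sigma_0\|g\|\le rL$. The target $p=p_i$ will be chosen last.

At the step that uses $\delta_k$, write $y-p=tu$ with $t\ge0$ and $\|u\|=1$. For a vector $v$ with $\|v\|\le\sigma_k$, let

$$\psi(x)=x+\langle u,x-p\rangle v,\qquad S'=\psi^{-1}(S).$$

The map $\psi$ is an affine homeomorphism that fixes $p$, and

$$\|\psi(x)-x\|\le\sigma_k\|x-p\|\le2\sigma_k\|\psi(x)-p\|.$$

So $S'$ is $\delta_k$-close to $S$ and contains $p$. Hence $\langle n,w^+-p\rangle\ge0$. With $\Lambda=\beta+4/L$, (2.5) becomes

$$\|w^+-p\|^2\le\|w-p\|^2-\Gamma+\Lambda(f(p)-f^*),\tag{5.1}$$

where

$$\Gamma=\alpha\Delta(w)+\|m\|^2+2\gamma\langle g,w^+-z\rangle.$$

We shall find numbers $b_k\ge0$, independent of $p$, with $\sum b_k=\infty$ and the following property. As long as the iterates and the points $y$ lie in $\mathbb B(0,R')$, we can choose $v$ so that

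$$\|w^+-p\|\le r\quad\text{or}\quad\Gamma\ge b_k.\tag{5.2}$$

*Case (i).* Take $v=-\sigma_kg/\|g\|$. Since $\psi(w^+)\in S$,

$$\langle g,w^+-z\rangle\ge\sigma_k\|g\|\langle u,w^+-p\rangle\ge\sigma_k\|g\|\big(\|w^+-p\|-2\|m\|\big).$$

Put $s=\gamma\sigma_k\|g\|\le r/4$. If $\|w^+-p\|>r$, then

$$\Gamma\ge\|m\|^2+2s(r-2\|m\|)\ge2rs-4s^2\ge rs.$$

So we may take $b_k=\epsilon r\|g\|\sigma_k$.

*Cases (ii) and (iii).* Put $a_k=r\sigma_k$. If $a_k=0$, take $v=0$ and $b_k=0$. If $t\le r$, take $v=0$, which gives $\|w^+-p\|\le t\le r$. Assume now that $a_k>0$ and $t>r$, and let

$$\omega_k=\inf\{\Delta(x):\|x\|\le R',\ \mathbb B(x,a_k/2)\subseteq S\},$$

with $\inf\emptyset=\infty$.

If $\mathbb B(y,a_k/2)\subseteq S$, then $\Gamma\ge\alpha\Delta(y)\ge\alpha\omega_k$, with $v=0$. Otherwise this ball contains a point $x'\notin S$. Moving from $x'$ a distance $a_k/2$ in the direction of $x'-P_Sx'$, we reach a point $x''$ with $\|x''-y\|\le a_k$ and $d_S(x'')\ge a_k/2$. Take $v=(x''-y)/t$. Then $\psi(y)=x''$, so

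$$a_k/2\le\|\psi(y)-\psi(w^+)\|\le\tfrac32\|m\|,$$

and $\Gamma\ge a_k^2/9$.

In case (ii) we take $b_k=\min\{\alpha\omega_k,a_k^2/9\}$. The sum of these numbers diverges by (3.1).

In case (iii) we have $\omega_k>0$, because the set defining it is weakly compact and contains no solution. We precede the step with $T_k$ exact steps, where $(R'+\|z\|)^2/(cT_k)<\omega_k$. By (4.4) this forces $\Delta(y)<\omega_k$, so that $\mathbb B(y,a_k/2)\not\subseteq S$. We may then take $b_k=a_k^2/9$. The inserted steps satisfy (5.1) with $\Gamma\ge0$.

*Choice of the target.* Take enough unused terms of $\delta$ that the corresponding $b_k$ have sum greater than $E$. Let $T$ be the total number of steps involved, and choose $p=p_i$ with $T\Lambda(f(p)-f^*)\le1$. By (5.1), (2.4) and induction, the iterates and the points $y$ stay within $\sqrt E$ of $p$ until the first alternative in (5.2) occurs. It must occur, since otherwise summing (5.1) would make a squared norm negative. $\blacksquare$

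**Proof of Theorem 3.1:** Propositions 4.1 and 4.2 give all the assertions that sequences are tolerated. It remains to construct a nonconvergent orbit when the problem is not well-posed and one of the hypotheses of Lemma 5.1 holds.

Suppose first that some minimizing sequence is unbounded. By convexity, every sphere centered at $z$ contains a minimizing sequence. Applying the lemma to larger and larger spheres produces an unbounded orbit.

Otherwise there is a bounded minimizing sequence that does not converge to $z$. Passing to a subsequence, we have $|p_i-z|\ge3r>0$ for all $i$. Here $|\cdot|$ is the norm or, for weak convergence, the seminorm $|\langle e,\cdot\rangle|$ for some unit vector $e$. Apply the lemma alternately to $\{p_i\}$ and to the constant sequence $z$. The resulting orbit is not Cauchy for $|\cdot|$. $\blacksquare$

## 6 Restoring the Set-Inclusion Assumption

For consistent problems, the assumption $S\subseteq S_k$ removes the need for any rate [8, Theorem 10.1]. For bounded inconsistent problems it does not help, even if the sets are nested.

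**Theorem 6.1** *Let $S$ be bounded, let the problem be in case (b), and let $\delta\in c_0\setminus\ell^1$. For every $w^1$ there are closed convex sets $S_k\supseteq S$, within Hausdorff distance $\delta_k$ of $S$, for which (1.1) does not converge.*

*If $\delta$ is nonincreasing, we can have $S_{k+1}\subseteq S_k$. If $S=C\times Q$ and both components of $g$ are nonzero, we can also have $S_k=C_k\times Q_k$.*

**Proof:** Regard $S$ as a product of one or two factors $F_l$, each of diameter at most $D>0$ and each with $g_l\ne0$. The subscript $l$ denotes components. In the proof of Lemma 5.1, take $\sigma=\sigma_k=\min\{\sigma_0,\delta_k/4\}$, and replace the sheared set with the product of the closed convex sets

$$F_l'=\operatorname{conv}(F_l\cup\{q_l\}),\qquad q_l=p_l-\sigma g_l/\|g_l\|.$$

Write $w_l^+=(1-\theta)x+\theta q_l$, with $x\in F_l$ and $0\le\theta\le1$. Then

$$\|w_l^+-p_l\|\le(1-\theta)D+\sigma,\qquad\langle g_l,w_l^+-z_l\rangle\ge-\theta\sigma\|g_l\|.$$

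Since $q_l\in F_l'$, we also have $\langle n_l,w_l^+-p_l\rangle\ge\gamma\sigma\|g_l\|-\sigma\|m_l\|$. Therefore

$$\begin{aligned}\|m_l\|^2+2\langle n_l,w_l^+-p_l\rangle+2\gamma\langle g_l,w_l^+-z_l\rangle&\ge2\gamma\sigma\|g_l\|(1-\theta)-\sigma^2\\&\ge c\sigma\|w_l^+-p_l\|-\Lambda\sigma^2.\end{aligned}$$

Sum over $l$ and use (2.5). If $\sigma_0$ is small and $\|w^+-p\|>r$, we obtain (5.1) with $cr\sigma_k/2$ in place of $\Gamma$. The conclusion of Lemma 5.1 follows, and so does the construction of a nonconvergent orbit.

Now let $\delta$ be nonincreasing, so that all its terms are positive. Within one application of the lemma, which we call a stage, the sets are already nested. Construct each stage with accuracy $r/2$, and then enlarge every factor used in it by a ball of radius $\eta>0$. Each projection moves by at most $2\eta$. For small $\eta$, the stage therefore still has accuracy $r$, and the Hausdorff bounds still hold. In the next stage, choose both $\sigma_0$ and the new radius to be at most $\eta/2$. The whole sequence of sets is then nested. $\blacksquare$

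The PSSEA is (1.1) for the SEP, with $S_k=C_k\times Q_k$, $C_k\supseteq C$ and $Q_k\supseteq Q$.

**Corollary 6.1** *Consider an inconsistent SEP in Euclidean space, with $C$ and $Q$ compact and $A$ and $B$ of full row rank, and let $\delta\in c_0$. The PSSEA converges to a minimizer, for all starting points and all $C_k$, $Q_k$ within Hausdorff distance $\delta_k$ of $C$, $Q$, if and only if the minimizer is unique or $\sum\delta_k<\infty$.*

**Proof:** Both components of $g=(A^TGz,-B^TGz)$ are nonzero. Apply Theorems 3.1 and 6.1. $\blacksquare$

For linear $f$, an extragradient step with the set $S_k$ coincides with (1.1). Thus epi-convergence alone cannot ensure convergence of the perturbed extragradient method either.

## 7 A Relaxed PLW Algorithm for Inconsistent Problems

We now return to weak convergence, and let $S=\{w:h(w)\le0\}$. We assume that $h:H\to\mathbb R$ is convex and $M$-Lipschitz, and that $h(\hat w)<0$ for some $\hat w$ (Slater's condition). For the SEP, $h$ can be the maximum of two such functions defining $C$ and $Q$.

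The following algorithm uses $\nu_k$ sub-gradients to construct the half-space $S_k$. It requires neither $M$ nor $\hat w$, and it stores only two half-spaces at a time.

**Algorithm 7.1** *Given $w^k$, put $u=w^k-\gamma_k\nabla f(w^k)$, $x_0=u$ and $V_0=H$. For $j=0,\dots,\nu_k-1$, choose $\xi_j\in\partial h(x_j)$ and let*

$$\begin{aligned}W_j&=\{x:h(x_j)+\langle\xi_j,x-x_j\rangle\le0\},\\x_{j+1}&=P_{V_j\cap W_j}u,\\V_{j+1}&=\{x:\langle u-x_{j+1},x-x_{j+1}\rangle\le0\}.\end{aligned}$$

*Take $S_k=V_{\nu_k}$, so that $w^{k+1}=P_{S_k}u=x_{\nu_k}$.*

The inner step is that of Haugazeau [15], and has a closed form. By induction, $S\subseteq V_j\cap W_j\subseteq V_{j+1}$.

**Theorem 7.1** *Under the assumptions of this section, if $\sum_{k\ge k_0}1/\nu_k<\infty$ for some $k_0$, then Algorithm 7.1 converges weakly to a member of $Z$.*

**Proof:** Fix $k\ge k_0$. Put $D=d_S(u)$ and $\pi_j=D^2-\|u-x_j\|^2\ge0$. Since $x_{j+1}\in V_j\cap W_j$,

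$$\|x_{j+1}-x_j\|^2\le\pi_j-\pi_{j+1},\qquad h(x_j)\le M\|x_{j+1}-x_j\|.$$

Convexity of $h$ along the segment from $x_j$ to $\hat w$ gives

$$d_S(x_j)\le\frac{h(x_j)_+\,\|x_j-\hat w\|}{|h(\hat w)|}.$$

Also $\|x_j-\hat w\|\le\|u-\hat w\|$ and $\pi_j\le2D\,d_S(x_j)$. Combining these inequalities, we get

$$\pi_j^2\le KD^2(\pi_j-\pi_{j+1}),\qquad K=\frac{4M^2\|u-\hat w\|^2}{h(\hat w)^2}.$$

As long as $\pi_{j+1}>0$, this implies $1/\pi_{j+1}\ge1/\pi_j+1/(KD^2)$. Since $\pi_0=D^2$,

$$\pi:=\pi_{\nu_k}\le\theta D^2,\qquad\theta=\frac K{K+\nu_k}.\tag{7.1}$$

Let $s^k=P_Su$ be the result of the exact step from $w^k$, and let $m$ and $n=u-s^k$ be the vectors belonging to that step. Since $z\in S_k$,

$$\|w^{k+1}-z\|^2\le\|u-z\|^2-\|u-w^{k+1}\|^2=\|s^k-z\|^2+2\langle n,s^k-z\rangle+\pi.$$

Applying (2.5) to the exact step, we obtain

$$\|w^{k+1}-z\|^2\le\|w^k-z\|^2-\alpha\Delta(w^k)-\|m\|^2-2\gamma_k\langle g,s^k-z\rangle+\pi.\tag{7.2}$$

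By (7.1),

$$\pi\le\theta\big(\|m\|+\gamma_k\|g\|\big)^2\le\|m\|^2+\frac K{\nu_k}\gamma_k^2\|g\|^2.$$

Moreover, $K\le\Lambda(1+\|w^k-z\|^2)$. Hence, with a larger $\Lambda$,

$$1+\|w^{k+1}-z\|^2\le(1+\Lambda/\nu_k)(1+\|w^k-z\|^2),$$

and the iterates are bounded.

Now (7.1) gives $\pi=O(1/\nu_k)$, which is summable. By (7.2), $\|w^k-z\|$ converges, and this holds for every choice of $z\in Z$. The three subtracted terms in (7.2) tend to zero, so $f(s^k)\to f^*$ by (2.2). Since $s^k\in S_k$, we have $\|w^{k+1}-s^k\|^2\le\pi\to0$. Thus every weak cluster point of $\{w^k\}$ lies in $Z$, and Opial's lemma [20] completes the proof. $\blacksquare$

## 8 The Number of Sub-gradients Required

A *cutting rule* constructs the sets in (1.1) from calls to an oracle. At a point of the rule's choice, the oracle returns the value of $h$ and the sub-gradient of least norm. The rule may know $f$, may use all previous answers, and may be randomized.

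We require that $S_k$ be closed and convex, and that it contain the intersection of all the sub-gradient half-spaces obtained so far. This is the natural requirement for an outer approximation, since the answers are compatible with $S$ being that intersection.

The rule has *budget* $\{N_k\}$ if it makes at most $N_k$ calls to construct $S_1,\dots,S_k$. The relaxed PLW algorithm of [8] has budget $N_k=k$.

**Theorem 8.1** *Let $H$ be infinite-dimensional, and let $\{N_k\}$ be a nondecreasing sequence of positive integers. There is a cutting rule with this budget, for which (1.1) converges weakly to a solution of every solvable problem satisfying the assumptions of Section 7, if and only if*

$$\sum_{k=1}^\infty\frac k{N_k}<\infty.\tag{8.1}$$

*If (8.1) fails, then for every starting point, every rule and every $\vartheta>0$, there is such a problem on which the rule fails with probability at least $1-\vartheta$. We may take $f(w)=\frac12\|Gw\|^2$, with a fixed $G$ of rank one.*

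**Proof:** Assume (8.1). Put $\bar\nu_k=\min_{j\ge k}N_j/j$ and $\nu_k=\lfloor\bar\nu_k\rfloor$. These sequences are nondecreasing and tend to infinity, and $\nu_1+\dots+\nu_k\le k\bar\nu_k\le N_k$. Since $j/N_j\le2\sum_{j/2<i\le j}1/N_i$,

$$\sum_k\frac1{\bar\nu_k}\le2\sum_k\sum_{i>k/2}\frac1{N_i}\le4\sum_i\frac i{N_i}<\infty.$$

So Theorem 7.1 provides the required rule.

For the converse, write $H=H_0\times\mathbb R$ and $w=(x,t)$, and let $f(w)=\frac L2t^2$. We shall choose orthonormal vectors $e_i\in H_0$ and put

$$\phi_i(x,t)=\langle e_i,x\rangle+2^{-i}+1-t,\qquad h=\sup_i\phi_i.$$

This function is convex and $\sqrt2$-Lipschitz, and $h(0,2)<0$. Since $\langle e_i,x\rangle\to0$ for every $x$, we have $t\ge1$ on $S$. Equality is attained with $x=-\sum2^{-i}e_i$. Thus the problem is solvable, and its solutions have $t=1$.

To choose the $e_i$, simulate the rule, answering its $j$th call with the function $h_j=\max_{i\le j}\phi_i$. Let $X_j$ be the $H_0$-component of the $j$th query point, or $0$ if there is no such query. It depends only on $e_1,\dots,e_{j-1}$ and on the randomness of the rule. Orthonormal sequences are weakly null. We can therefore choose a unit vector $e_i$, orthogonal to its predecessors, such that

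$$\Pr\big(|\langle e_i,X_j\rangle|>2^{-i-2}\text{ for some }j\le i\big)\le2^{-i}\vartheta.$$

With probability at least $1-\vartheta$, none of these events occurs. In that case, for all $i>j$,

$$\langle e_i,X_j\rangle+2^{-i}\le\tfrac58\,2^{-j}<\tfrac34\,2^{-j}\le\langle e_j,X_j\rangle+2^{-j}.$$

So $h=h_j$ near the $j$th query point, and the simulation is the true run of the rule on $h$. Consider any such run, and suppose that it converges weakly to a solution. We show that (8.1) follows.

The set $S_k$ contains the nonempty polyhedron $\{w:\phi_i(w)\le0,\ i\le N_k\}$. The functional $\langle n_k,\cdot\rangle$ is bounded above on this polyhedron. By Farkas' lemma,

$$n_k=\sum_{i\le N_k}\mu_{ki}(e_i,-1),\qquad\mu_{ki}\ge0.$$

Consequently,

$$x^{k+1}=x^k-\sum_i\mu_{ki}e_i,\qquad t^{k+1}=t^k-\gamma_kLt^k+\sum_i\mu_{ki}.$$

Put $a_i=\sum_k\mu_{ki}$ and $A_l=a_1+\dots+a_l$. Since $\{x^k\}$ is bounded, $\sum a_i^2<\infty$. Since $t^k\to1$ and $\gamma_k\ge\epsilon$, there are $c>0$ and $k_0$ such that

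$$A_{N_k}\ge t^{k+1}-t^1+L\sum_{j\le k}\gamma_jt^j\ge ck\qquad(k\ge k_0).$$

For each $l$, use this inequality with the largest $k\ge k_0$ such that $N_k\le l$, if there is one. We get

$$A_l^2\ge c^2\sum_{k\ge k_0,\ N_k\le l}k.$$

Hardy's inequality [14], $\sum(A_l/l)^2\le4\sum a_i^2$, now gives

$$c^2\sum_{k\ge k_0}\frac k{N_k}\le c^2\sum_{k\ge k_0}k\sum_{l\ge N_k}\frac1{l^2}\le\sum_l\frac{A_l^2}{l^2}\le4\sum_ia_i^2<\infty.\qquad\blacksquare$$

## 9 Related Algorithms

Perturbed CQ algorithms were studied by Zhao and Yang [23] and by Xu [21]. Those papers, like the general theory in [10], impose summability on the errors in the projection operators. A Hausdorff error $\delta_k$ can move a projection by an amount of order $\sqrt{\delta_k}$. For (1.1), this approach therefore leads to the condition $\sum\sqrt{\delta_k}<\infty$. Theorem 11.1 of [8] assumes consistency and $\sum d_{S_k}(x)<\infty$ for $x\in S$.

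Conditions on function values and distances appear in the theory of nonautonomous gradient systems. Attouch, Cabot and Czarnecki [2] give general sufficient conditions, and [6] gives recent discrete results for penalty schemes. Proposition 4.1(i) belongs to this tradition, and Lemma 4.1 uses the known device of almost-orbits [1]. The main new assertion of Theorem 3.1 is the converse for each individual problem.

The closest work on that converse is by De Bernardi and Miglierina [11, 12], who perturb the method of alternating projections without prescribing a rate. They prove stability under regularity and interior-point hypotheses, which are the counterparts of our case (a), and they give examples of failure. For approximations with special structure, such as the exponential penalty in linear programming [3], no rate may be needed at all.

Projection onto sub-gradient half-spaces was used by Fukushima [13], and was brought to the CQ algorithm by Yang [22]. With diminishing step-lengths, such methods can handle inconsistent problems [5]. The recursion leading to (7.1) is familiar from bundle methods [17], and the use of many sub-gradients per gradient is the idea of Lan's gradient sliding [18]. The function in Section 8 is a resisting oracle in the manner of Nemirovski and Yudin [19]. Their complexity bounds suggest a budget of roughly $k^2$; Hardy's inequality supplies the exact criterion (8.1).

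## 10 Conclusions

For step-lengths in $[\epsilon,\frac2L-\epsilon]$, each solvable problem has critical exponent $1$, $2$ or $\infty$ for weak convergence under perturbation of its constraint set. Outside the well-posed and interior cases, inconsistency is exactly what lowers the exponent from $2$ to $1$. For relaxed algorithms in infinite dimensions, under the assumptions of Section 7, it raises the required number of sub-gradients from linear to slightly more than quadratic in the number of iterations.

Two restrictions should be noted. For consistent problems in case (c) that violate (3.1), we have found the critical exponent, but not the whole set $\mathcal T$. Theorem 8.1, unlike Theorem 3.1, is a worst-case result: its lower bound uses an infinite-dimensional, unbounded solution set, and concerns only iterations of the form (1.1).
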